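# Exact $\mathscr H$-Consistency Bounds for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Mohri and Zhong (2024) bounded the squared-loss estimation error of a predictor in terms of its Huber estimation error and two minimizability gaps, for bounded symmetric distributions. We drop the bound on the labels and determine the exact worst-case relation between the two estimation errors and the squared-loss gap, for both convex and arbitrary hypothesis sets. We also give a bound that needs neither symmetry nor a uniform lower bound on the mass near the mean. When the noise is symmetric and each label is an inlier with probability at least $q$, a tuned Huber loss on a convex set pays at most $(1-q)^2/(4q)$ times the gap. We prove that no learning algorithm has a smaller coefficient. As an application, we show that $d$-dimensional misspecified regression from $m$ samples, with symmetric noise having a moment of order $\alpha\in(0,2)$, has minimax rate $(d/m)^{2\alpha/(2+\alpha)}$.

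## 1. Introduction

A regressor is often trained with the Huber loss and then judged by its squared error. When the hypothesis set $\mathscr H$ does not contain the regression function $\mu$, the two losses can select different predictors. How much squared error can this cost, and could another method pay less?

Mao, Mohri and Zhong (2024, Section 4.1) gave the first $\mathscr H$-consistency bound for this problem. Write $\mathscr R$ and $\mathscr M$ for the estimation error and minimizability gap of the squared loss, and $\mathscr R_{\ell_\delta}$ and $\mathscr M_{\ell_\delta}$ for those of the Huber loss. For symmetric distributions, with labels and hypotheses bounded by $B$, their main theorem states that
$$
\mathscr R(h)+\mathscr M\le K_0\big(\mathscr R_{\ell_\delta}(h)+\mathscr M_{\ell_\delta}\big),\qquad K_0=\frac{\max\{2B/\delta,2\}}{p_{\min}},\tag{1}
$$
where $p_{\min}=\inf_x\mathbb P(0\le\mu(x)-Y\le\delta\mid x)$. Set $\omega=2/K_0$. Since $\mathscr M_{\ell_\delta}$ can be as large as $\mathscr M/2$, this allows an exact Huber minimizer an estimation error of $\frac{1-\omega}{\omega}\mathscr M$.

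Inequality (1) compares $h$ with $\mu$ and makes no use of the geometry of $\mathscr H$. We instead compare $h$ with a chosen point on the segment joining it to a competitor (Section 3). This gives the following results.

- **The exact bound (Section 4.1).** For convex $\mathscr H$ we prove $\mathscr R(h)\le\Gamma(\mathscr R_{\ell_\delta}(h),\mathscr M)$, with an explicit $\Gamma$ that is attained at every pair of arguments near the origin. The labels may be unbounded, and the Huber gap does not appear. For a Huber minimizer, the coefficient $\frac{1-\omega}{\omega}$ becomes $\frac{(1-\omega)^2}{4\omega}$.
- **Other assumptions and losses (Sections 4.2–4.4).** We refine the constants for bounded labels, treat arbitrary distributions, and find the best constant for the $\ell_p$ losses with $1<p\le2$.
- **Optimality among all algorithms (Section 4.5).** With a suitable $\delta$, the coefficient of the gap cannot be lowered by any surrogate loss or any other learning rule.
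- **A minimax rate (Section 5).** The new coefficient is quadratic in the outlier probability. This yields the optimal rate $(d/m)^{2\alpha/(2+\alpha)}$ under heavy tails, where a linear coefficient yields $(d/m)^{\alpha/2}$.

**Previous work.** The comparison of regression losses through conditional regrets goes back to Steinwart (2007). $\mathscr H$-consistency bounds were introduced by Awasthi et al. (2022). Their refinement by Mao, Mohri and Zhong (2025) keeps the form of (1), with a gap added on each side.

Quadratic lower bounds on the excess Huber risk are well known. Lounici (2008, Lemma 4) used the threshold $\delta=r+2B$ that we adopt in Section 4.5, and obtained the corresponding case of our inequality (3) for independent noise. Feng and Wu (2020) and Fan, Gu and Zhou (2022) allow asymmetric noise. In the oracle inequality of the latter, the approximation error is multiplied by an unspecified constant. Elsener and van de Geer (2018) obtain leading constant one, but for the Huber risk itself.

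Amortila, Cao and Krishnamurthy (2024) study the amplification of misspecification under covariate shift. Optimal approximation factors are known for density estimation (Bousquet, Kane and Moran, 2019) and for proper regression in $L_1$ distance (Li, Han and Jun, 2026). The expression $(1+\omega)^2/(4\omega)$ is the classical constant of Kantorovich (1948), and Tukey (1948) showed that inexact weights in a weighted mean have a second-order cost. Our use of one pointwise inequality with matching two-region examples parallels smoothness arguments for the price of anarchy (Roughgarden and Schoppmann, 2015).

## 2. Preliminaries

**Setting.** Let $(X,Y)$ have distribution $\mathscr D$ on $\mathscr X\times\mathbb R$, and let $\mathscr H$ be a set of measurable functions from $\mathscr X$ to $[-B,B]$. We call $\mathscr D$ *symmetric* if the law of $Y$ given $x$ is symmetric about a point $\mu(x)$. Otherwise $\mu(x)$ denotes the conditional mean. We always assume $|\mu|\le B$, and write $Z=\mu(X)-Y$.

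The norm $\|\cdot\|$ is that of $L^2(\mathscr D_X)$. A number $t$ is *admissible at $x$* if $|\mu(x)+t|\le B$, which implies $|t|\le2B$.

**Estimation errors and gaps.** For a loss $L(h,x,y)=\psi(h(x)-y)$, let
$$
\phi_x(t)=\mathbb E[\psi(t+Z)-\psi(Z)\mid x],
$$
$$
\mathscr M_L=\inf_{g\in\mathscr H}\mathbb E\,\phi_X\big(g(X)-\mu(X)\big),\qquad
\mathscr R_L(h)=\mathbb E\,\phi_X\big(h(X)-\mu(X)\big)-\mathscr M_L .
$$
For the squared loss we take $\phi_x(t)=t^2$ and omit the subscript:
$$
\mathscr M=\inf_{g\in\mathscr H}\|g-\mu\|^2,\qquad \mathscr R(h)=\|h-\mu\|^2-\mathscr M .
$$
When the risks are finite, $\mathscr R_L(h)$ is the risk of $h$ minus the best risk in $\mathscr H$.

Mao et al. (2024) assume symmetry and require the hypotheses to take every value in $[-B,B]$ at each $x$. In that case $\mathscr M_L$ is their minimizability gap. Our upper bounds do not need the second requirement. Our examples have $X$ uniform on $[0,1]$, so they meet it once hypotheses may be modified on null sets.

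**Huber loss.** The loss $\ell_\delta$ has $\psi(t)=t^2/2$ for $|t|\le\delta$ and $\psi(t)=\delta|t|-\delta^2/2$ otherwise. As $\psi$ is Lipschitz, $\phi_x$ is finite without any moment assumption. For $r\ge0$ and $q\in(0,1)$, let $\mathscr P(r,q)$ be the set of symmetric distributions with $\mathbb P(|Z|\le r\mid x)\ge q$ for all $x$.

## 3. General $\mathscr H$-consistency theorems

Let $w\colon[0,1]\to(0,1)$ be continuous and non-increasing. We say that $L$ has *profile $w$* under $\mathscr D$ if each $\phi_x$ is continuously differentiable and
$$
w\Big(\frac{|t|}{2B}\Big)\le\frac{\phi_x'(t)}{t}\le1\qquad\text{for all admissible }t\ne0.\tag{2}
$$
For $\rho\in[0,1]$, let $k_\rho=\rho(1-w(\rho))$ and $A_\rho=2\int_\rho^1k_t\,dt$. For $\rho<1$, let
$$
a_\rho=1-\frac{(A_\rho+\rho k_\rho)^2}{A_\rho+k_\rho^2},\qquad
c_\rho=\frac{\big(A_\rho-(1-\rho)k_\rho\big)^2}{A_\rho}.
$$
Appendix A shows that $a_\rho>0$. Define
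$$
K_w=\Big(\int_0^1t\,w(t)\,dt\Big)^{-1},\qquad
\Gamma_w(\eta,M)=\inf_{0\le\rho<1}\frac{2\eta+c_\rho M}{a_\rho}.
$$

**Theorem 1 (General bound).** *Assume that $L$ has profile $w$. Then every $h\in\mathscr H$ satisfies*
$$
\mathscr R(h)+\mathscr M\le K_w\big(\mathscr R_L(h)+\mathscr M_L\big).\tag{3}
$$
*If $\mathscr H$ is convex, then also*
$$
\mathscr R(h)\le\Gamma_w\big(\mathscr R_L(h),\mathscr M\big).\tag{4}
$$

The term $\rho=0$ in $\Gamma_w$ is what (3) gives after using $\mathscr M_L\le\mathscr M/2$. The other terms come from convexity.

The next theorem gives a closed form. It also allows the surrogate to be biased, and its curvature to degenerate on part of the input space.

**Theorem 2 (General bound with bias).** *Let $\mathscr H$ be convex. Assume that each $\phi_x$ is continuously differentiable, let $b(x)=\phi_x'(0)$, and assume that for a measurable function $\omega_0\ge0$,*
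$$
\omega_0(x)\le\frac{\phi_x'(t)-b(x)}{t}\le1\qquad\text{for all admissible }t\neq0 .
$$
*Then, for all $\omega\in(0,1)$ and $h\in\mathscr H$,*
$$
\sqrt{\mathscr R(h)}\le\sqrt{\frac{2\mathscr R_L(h)+4B^2\,\mathbb E(\omega-\omega_0(X))_+}{\omega}}+\frac{1-\omega}{2\sqrt\omega}\sqrt{\mathscr M}+\frac{2\|b\|}{\omega}.\tag{5}
$$
*In particular, if $L$ has profile $w$ and $\omega=w(1)$, then*
$$
\sqrt{\mathscr R(h)}\le\sqrt{\frac{2\mathscr R_L(h)}{\omega}}+\frac{1-\omega}{2\sqrt\omega}\sqrt{\mathscr M}.\tag{6}
$$

Both theorems are proved in Appendix A.

## 4. $\mathscr H$-consistency bounds for regression

### 4.1 Huber loss

Our main result shows that Theorem 1 is exact for the Huber loss.

**Theorem 3 (Exact bound).** *Let $\delta>0$, $0\le r\le\delta$ and $q\in(0,1)$. Let*
$$
w(t)=q\,\min\Big\{1,\ \frac{\delta}{2Bt},\ \frac12+\frac{\delta-r}{4Bt}\Big\},
$$
*extended by continuity to $t=0$.*

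1. *For every $\mathscr D\in\mathscr P(r,q)$, the loss $\ell_\delta$ satisfies (3) for every $\mathscr H$. It satisfies (4) and (6) for every convex $\mathscr H$.*
2. *For all sufficiently small $\eta,M\ge0$, there are $\mathscr D\in\mathscr P(r,q)$, a convex $\mathscr H$ and $h\in\mathscr H$ with*
$$
\mathscr R_{\ell_\delta}(h)=\eta,\qquad\mathscr M=M,\qquad\mathscr R(h)=\Gamma_w(\eta,M).
$$
*If convexity is not required, the same values $\eta,M$ occur with $\mathscr M_{\ell_\delta}=M/2$ and equality in (3).*
3. *With $\omega=w(1)$, we have $\Gamma_w(\eta,0)=K_w\,\eta$ and $\Gamma_w(0,M)=\frac{(1-\omega)^2}{4\omega}M$.*

The proof is in Appendix B.1.

To compare with (1), take $r=\delta$ and suppose that the noise has no atom at zero, so that $q=2p_{\min}$. Then $\omega=2/K_0$. For a Huber minimizer over a convex set, the coefficient of $\mathscr M$ is therefore divided by $4/(1-\omega)$. For arbitrary $\mathscr H$ and $\delta\le B$, the constant $K_0$ improves to $K_w=\frac{B}{2B-\delta}K_0$.

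The gain is largest when outliers are rare. For $\delta=r+2B$ we have $w\equiv q$, and the coefficient $(1-q)^2/(4q)$ vanishes quadratically as $q\to1$. The coefficient obtained from (1) is at least one for all atomless noise, because $K_0\ge4$.

### 4.2 Bounded labels

The extremal distributions of Theorem 3 have labels outside $[-B,B]$. Under the hypotheses of (1), the constants improve further.

**Theorem 4.** *Let $\delta<B$. Consider symmetric distributions with $|Y|\le B$ and $p_{\min}\ge p>0$, and set*
$$
\omega_*=\min\Big\{p,\frac{p\delta}{B-\delta},\frac{\delta}{2B}\Big\},\qquad
K_*=\min\Big\{\frac2{\omega_*},\ \frac{B^2\max\{1/p,2\}}{\delta(B-\delta)}\Big\}.
$$

1. *Inequality (1) holds with $K_*$ in place of $K_0$. It fails for every constant below $\frac{B-\delta}{\delta}\max\{1/p,2\}$.*
2. *For convex $\mathscr H$, inequality (6) holds for $\ell_\delta$ with $\omega=\omega_*$. It is an equality in an instance with $\mathscr R_{\ell_\delta}(h)=0$ and $\mathscr M>0$.*

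See Appendix B.2 for the proof. The coefficient of the gap is thus exact, and $K_*$ is optimal up to a factor $1+O(\delta/B)$. For $p=p_{\min}\le1/2$ we have $K_*\le K_0$, and $K_*/K_0\to1/2$ as $\delta/B\to0$.

For $p_{\min}>1/2$, the theorem also repairs a small error in (1), whose proof counts an atom at the mean twice. Take constant hypotheses, $Y\equiv-B$ and $h\equiv B$. The left side of (1) is then $4B^2$, while the right side is $4B^2-B\delta$.

### 4.3 Arbitrary distributions

**Corollary 5.** *Let $\mathscr D$ be any distribution with $|\mu|\le B$, and let $\mathscr H$ be convex. Then $\ell_\delta$ satisfies (5) with $b(x)=\mathbb E[\psi'(Z)\mid x]$ and*
$$
\omega_0(x)=\min\Big\{1,\frac{\delta}{2B}\Big\}\cdot\min\big\{\mathbb P(0\le Z\le\delta\mid x),\ \mathbb P(-\delta\le Z\le0\mid x)\big\}.
$$
*The same holds with $\omega_0(x)=\mathbb P(|Z|\le\delta-2B\mid x)$.*

This is proved in Appendix B.3. The bias $b$ is the mean of the clipped noise, and it vanishes under symmetry.

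The bound remains informative when $p_{\min}=0$. For example, suppose that $b=0$, $\mathscr M=0$ and $\mathbb P(\omega_0(X)\le t)=O(t^\gamma)$. Optimizing over $\omega$ gives $\mathscr R(h)=O\big(\mathscr R_{\ell_\delta}(h)^{\gamma/(1+\gamma)}\big)$. Steinwart and Christmann (2011) use a similar averaged condition for the pinball loss.

### 4.4 $\ell_p$ loss

**Theorem 6.** *Let $\mathscr D$ be symmetric with $|Y|\le B$, let $1<p\le2$, and let $\ell_p(h,x,y)=|h(x)-y|^p$. Then every $h\in\mathscr H$ satisfies*
$$
\mathscr R(h)+\mathscr M\le\frac{2B^{2-p}}{p(p-1)}\big(\mathscr R_{\ell_p}(h)+\mathscr M_{\ell_p}\big).
$$
*The constant is the best possible. For $p=1$, no finite constant works.*

The proof is in Appendix B.4. The constant is smaller than that of Mao et al. (2024, Section 4.2) by a factor $8^{2-p}$. The last assertion shows that the bound stated there for $p=1$ needs a further assumption on the noise.

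### 4.5 Generalization bounds

Call $\mathscr H$ a *$d$-dimensional convex set* if it is a compact convex subset of a $d$-dimensional space of functions. An example is the set $\mathscr H_d$ of functions from $[0,1]$ to $[-B,B]$ that are constant on each of $d$ equal bins.

**Theorem 7.** *Let $\mathscr H$ be a $d$-dimensional convex set, $\mathscr D\in\mathscr P(r,q)$ and $\delta=r+2B$. Let $\hat h$ minimize the empirical Huber loss over $\mathscr H$ on $m$ i.i.d. examples. Then*
$$
\sqrt{\mathbb E\,\mathscr R(\hat h)}\le\frac{1-q}{2\sqrt q}\sqrt{\mathscr M}+\frac4q\sqrt{\frac{Vd}{m}},
\qquad V=\sup_x\mathbb E\big[(\min\{|Z|,r\}+3B)^2\mid x\big].
$$

No method has a smaller coefficient of $\mathscr M$.

**Theorem 8.** *Let $\mathscr H=\mathscr H_d$, $r\ge0$, $q\in(0,1)$ and $0\le c<\frac{(1-q)^2}{4q}$. For every sample size and every learning algorithm, possibly randomized and with output $\hat h$ outside $\mathscr H$,*
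$$
\sup_{\mathscr D\in\mathscr P(r,q)}\big\{\mathbb E\,\mathscr R(\hat h)-c\,\mathscr M\big\}\ge B^2\,\frac{(1-q)^2-4qc}{(1+q)^2}>0 .
$$

Appendix C contains both proofs. Convexity is no restriction if the learner may predict from the closed convex hull of $\mathscr H$, since passing to the hull increases neither $d$ nor $\mathscr M$.

## 5. Application to heavy-tailed regression

Under a moment condition, $q$ tends to one as $r$ grows. The gap term can then be traded against the variance, and $\hat h$ approaches the best squared error in $\mathscr H$.

Fix $\alpha\in(0,2)$, $\sigma>0$ and $0<M\le B^2$. Let $\mathscr P_\alpha$ be the set of symmetric distributions with $\mathscr M\le M$ and $\mathbb E[|Z|^\alpha\mid x]\le\sigma^\alpha$ for all $x$.

**Theorem 9.** *Let $\varepsilon=\big(\frac{\sigma^2d}{4Mm}\big)^{\alpha/(2+\alpha)}$, and assume $\varepsilon\le1/2$.*

1. *For every $d$-dimensional convex set and every $\mathscr D\in\mathscr P_\alpha$, the empirical Huber minimizer with $\delta=\sigma\varepsilon^{-1/\alpha}+2B$ satisfies*
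$$
\sqrt{\mathbb E\,\mathscr R(\hat h)}\le17\,\varepsilon\sqrt M+24B\sqrt{d/m}.
$$
2. *For $\mathscr H=\mathscr H_d$, every learning algorithm satisfies $\sup_{\mathscr D\in\mathscr P_\alpha}\mathbb E\,\mathscr R(\hat h)\ge\varepsilon^2M/8$.*

The proof is in Appendix D. For large $m/d$ the two bounds match, and the minimax estimation error is of order
$$
M^{\frac{2-\alpha}{2+\alpha}}\Big(\frac{\sigma^2d}{m}\Big)^{\frac{2\alpha}{2+\alpha}}.
$$
The proof balances $\varepsilon^2M$ against the variance term $\sigma^2\varepsilon^{1-2/\alpha}d/m$. Using (3) instead, even with its optimal constant, replaces $\varepsilon^2M$ by $\varepsilon M$ and gives only $(d/m)^{\alpha/2}$.

When $\mathscr M=0$, Theorem 7 gives the rate $d/m$, so misspecification changes the exponent. Without symmetry, the known rate for $1<\alpha<2$ is the slower $m^{-2(\alpha-1)/\alpha}$ (Sun, Zhou and Fan, 2020).

## 6. Conclusion

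We determined the exact $\mathscr H$-consistency bound of the Huber loss under symmetric noise. With a suitable threshold, its dependence on the minimizability gap is optimal among all algorithms, and it yields the minimax rate under heavy tails. We have not determined the whole function $\Gamma$ under the constraint $|Y|\le B$, nor the best constants in the two additional terms of (5). The threshold in Theorem 9 depends on $\alpha$, $\sigma$ and $M$, and choosing it from the data is left open.

## Appendix A. Proofs of the general theorems

Fix $\rho\in[0,1)$ and drop the subscript $\rho$. Let
$$
S=A+k^2,\qquad T=A+\rho k,\qquad\theta=1-kT/S,
$$
so that $a=1-T^2/S$ and $c=(T-k)^2/A$.

Since $0<w<1$, we have $0<A<1-\rho^2$. Cauchy–Schwarz gives $T^2\le S(A+\rho^2)<S$, hence $a>0$. Also $S-kT=A(1-k)+k^2(1-\rho)>0$, hence $\theta\in(0,1]$.

**Lemma 10.** *Let $J\subseteq[-2B,2B]$ be an interval containing $0$. Let $\phi$ be continuously differentiable on $J$, with $\phi(0)=0$, and suppose that $\phi$ satisfies the inequalities (2) on $J\setminus\{0\}$. For $u,v\in J$ and $s=(1-\theta)u+\theta v$,*
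$$
au^2-(a+c)v^2\le2\big(\phi(u)-\phi(s)\big).\tag{7}
$$

*Proof.* We have the identity
$$
(S-T^2)(S-k^2)+S(T-k)^2=(S-kT)^2 .
$$
Dividing by $SA$ gives $a+c=\theta^2S/A$. Since $\theta v=s-kTu/S$,
$$
au^2-(a+c)v^2=u^2-\frac{T^2}{S}u^2-\frac SA\Big(s-\frac{kT}{S}u\Big)^2=u^2-s^2-\frac{(Tu-ks)^2}{A}.
$$
With $\chi(t)=t^2-2\phi(t)$, inequality (7) is therefore equivalent to
$$
\chi(u)-\chi(s)\le\frac{(Tu-ks)^2}{A}.\tag{8}
$$

By (2), $0\le\chi'(t)/t\le2(1-w(|t|/2B))$. So $\chi$ is non-negative, and non-decreasing as $t$ moves away from zero. By reflection we may assume $u\ge0$. If $u=0$ or $s\ge u$, the left side of (8) is non-positive.

Otherwise, let $y=s_+/u\in[0,1)$. Since $u\le2B$, $w$ is non-increasing and $t\mapsto k_t$ is non-decreasing,
$$
\chi(u)-\chi(s)\le\chi(u)-\chi(s_+)\le2u^2\int_y^1k_t\,dt\le u^2\big(A+2k(\rho-y)\big).
$$
As $yu\ge s$, the last expression is at most
$$
Au^2+2ku(\rho u-s)\le\frac{\big(Au+k(\rho u-s)\big)^2}{A}=\frac{(Tu-ks)^2}{A}.\qquad\blacksquare
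$$

### A.1 Proof of Theorem 1

For admissible $u$, condition (2) gives
$$
\phi_x(u)\ge u^2\int_0^1t\,w\Big(\frac{t|u|}{2B}\Big)dt\ge\frac{u^2}{K_w}.
$$
Taking $u=h(x)-\mu(x)$ and integrating proves (3).

Now let $\mathscr H$ be convex and $g\in\mathscr H$. Apply (7) at each $x$, with $u=h(x)-\mu(x)$ and $v=g(x)-\mu(x)$. Since $(1-\theta)h+\theta g\in\mathscr H$, integration gives
$$
a\|h-\mu\|^2-(a+c)\|g-\mu\|^2\le2\mathscr R_L(h).
$$
Letting $\|g-\mu\|^2\to\mathscr M$ yields $a\mathscr R(h)\le2\mathscr R_L(h)+c\mathscr M$. This holds for every $\rho$, which proves (4). $\blacksquare$

### A.2 Proof of Theorem 2

Define
$$
e_x(t)=\int_0^ty\Big(\omega-\frac{\phi_x'(y)-b(x)}{y}\Big)_+dy,\qquad
\tilde\phi_x(t)=\phi_x(t)-b(x)t+e_x(t).
$$
For admissible $t\neq0$, we have $\tilde\phi_x'(t)/t\in[\omega,1]$ and $0\le e_x(t)\le2B^2(\omega-\omega_0(x))_+$.

Let $\eta=\mathscr R_L(h)+2B^2\,\mathbb E(\omega-\omega_0(X))_+$. Apply Lemma 10 to $\tilde\phi_x$ with $w\equiv\omega$. Since $u-s=\theta(u-v)$, integration gives
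$$
a\|h-\mu\|^2-(a+c)\|g-\mu\|^2\le2\eta+2\theta\|b\|\,\|h-g\|\qquad\text{for all }g\in\mathscr H .
$$
Let $g$ tend to the projection $\bar g$ of $\mu$ onto the $L^2$-closure of $\mathscr H$. By convexity, $\|h-\bar g\|^2\le\mathscr R(h)$. Hence
$$
\mathscr R(h)\le\frac{2\eta}{a}+\frac ca\mathscr M+\frac{2\theta}{a}\|b\|\sqrt{\mathscr R(h)}.
$$

For the constant profile,
$$
a=\frac{\omega(1-\rho^2)}{1-\omega\rho^2},\qquad c=\frac{(1-\omega)(1-\rho)}{1+\rho},\qquad\theta=\frac{(1-\rho)(1+\omega\rho)}{1-\omega\rho^2}.
$$
As $\rho$ ranges over $(0,1)$, so does $\tau=a/\omega$. Moreover,
$$
\frac\theta a=\frac{1+\omega\rho}{\omega(1+\rho)}\le\frac1\omega,\qquad
\frac ca=\frac{(1-\omega)^2}{\omega(1-\tau)}\cdot\frac{\rho^2}{(1+\rho)^2}\le\frac{(1-\omega)^2}{4\omega(1-\tau)}.
$$
For $y,z\ge0$, the infimum of $y^2/\tau+z^2/(1-\tau)$ over $\tau\in(0,1)$ is $(y+z)^2$. Therefore
$$
\mathscr R(h)\le\Big(\sqrt{2\eta/\omega}+\frac{1-\omega}{2\sqrt\omega}\sqrt{\mathscr M}\Big)^2+\frac{2\|b\|}{\omega}\sqrt{\mathscr R(h)},
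$$
which implies (5). Under (2) we have $b=0$ and may take $\omega_0\equiv w(1)$, which gives (6). $\blacksquare$

## Appendix B. Proofs for the Huber and $\ell_p$ losses

For the Huber loss, $\psi'$ clips its argument to $[-\delta,\delta]$, and $\phi_x'(t)=\mathbb E[\psi'(t+Z)\mid x]$. Under symmetry $\phi_x$ is even, and for $t\ge0$,
$$
\phi_x'(t)=\mathbb E[f(t,|Z|)\mid x],\qquad f(t,z)=\min\Big\{t,\ \delta,\ \frac{(t+\delta-z)_+}{2}\Big\}.\tag{9}
$$
Indeed, $\frac12(\psi'(z+t)-\psi'(z-t))$ is half the length of $[z-t,z+t]\cap[-\delta,\delta]$.

### B.1 Proof of Theorem 3

**Upper bounds.** The function $f$ is non-negative and non-increasing in $z$. Hence $q\,f(t,r)\le\phi_x'(t)\le t$ for $0\le t\le2B$. Since $q\,f(t,r)=t\,w(t/2B)$, the loss has profile $w$. Part 1 follows from Theorems 1 and 2.

**The distributions.** Let $X$ be uniform on $[0,1]$, and let $I_1,I_2$ be disjoint intervals. On $I_1$, take $\mu=-B$ and symmetric noise, with $|Z|=r$ with probability $q$ and $|Z|=\delta+2B$ otherwise. Elsewhere take $\mu=Z=0$.

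This distribution lies in $\mathscr P(r,q)$. By (9), on $I_1$ we have $\phi_x'(t)=t\,w(t/2B)$ for $t\in[0,2B]$. On $I_2$ we have $\phi_x'(t)=t$ for $t\in[0,\delta]$.

**The convex examples.** We use the notation of Appendix A. Let $\bar A=A/(1-\rho)$. Then $\bar A>0$ and $\bar A\ge2k$, and $\bar A$ extends continuously to $\rho=1$ with value $2k_1$. Consequently
$$
\lambda=\frac{\bar A}{\bar A(1-k)+k^2}>0,\qquad\pi=\frac{\rho-k}{T(\bar A-k)}\ge0
$$
are continuous in $\rho\in[0,1]$. So is $\theta$, with $\theta=0$ at $\rho=1$. Note that $\theta\lambda=A/S$ and $T-k=(1-\rho)(\bar A-k)$.

Fix $\kappa>0$ such that $\kappa\max\{k,T,\lambda T\}\le\min\{\delta,B\}$ for all $\rho$. For $\gamma\ge0$, choose the interval lengths and three functions $u,s,v$ as follows, the functions being zero elsewhere.

| | length | $u$ | $s$ | $v$ |
|---|---|---|---|---|
| $I_1$ | $\gamma/(2B)^2$ | $2B$ | $2B\rho$ | $2B\lambda(\rho-k)$ |
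| $I_2$ | $\gamma\pi/\kappa^2$ | $\kappa k$ | $\kappa T$ | $\kappa\lambda T$ |

The intervals fit in $[0,1]$ for all $\rho$ when $\gamma\le\gamma_0$, for some $\gamma_0>0$.

The identities $kT+A(\rho-k)=\rho S$ and $k^2T+AT=TS$ show that $s=(1-\theta)u+\theta v$. On $I_1$ this forces $0\le v\le2B$ for $\rho<1$, and by continuity for $\rho=1$. Let $h=\mu+u$, and let $\mathscr H$ be the segment from $h$ to $\mu+v$. Its elements are bounded by $B$.

By construction $v=\lambda\phi_x'(s)$ everywhere, and
$$
\mathbb E[\phi_X'(s)(u-s)]=\gamma\big[(\rho-k)(1-\rho)-\pi T(T-k)\big]=0 .
$$
Since $u-s=\theta(u-v)$, it follows that
$$
\mathbb E[\phi_X'(s)(u-v)]=\mathbb E[v(u-v)]=0
$$
for $\rho<1$, and by continuity for $\rho=1$. Both risks are convex along the segment. So $\mu+s$ minimizes the Huber risk over $\mathscr H$, and $\mu+v$ minimizes the squared risk. In particular, $\mathscr R_{\ell_\delta}(h)=\mathbb E[\phi_X(u)-\phi_X(s)]$ and $\mathscr M=\|v\|^2$.

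For $\rho<1$, inequality (8) is an equality at every $x$: both sides equal $4B^2A$ on $I_1$ and zero elsewhere. Thus
$$
a\mathscr R(h)=2\mathscr R_{\ell_\delta}(h)+c\mathscr M,
$$
and (4) is an equality. This also shows that $\mathscr R(h)\ge\Gamma_w(0,1)\mathscr M$, which passes to the limit $\rho=1$. There $s=u$ and $\mathscr R_{\ell_\delta}(h)=0$, so (4) is again an equality.

**All small pairs occur.** The pair $(\mathscr R_{\ell_\delta}(h),\mathscr M)$ equals $\gamma$ times a continuous function of $\rho\in[0,1]$ with values in $\mathbb R_+^2$. At $\rho=0$ this function equals $(1/K_w,0)$. Its second coordinate is positive for $\rho>0$, and its first coordinate vanishes at $\rho=1$. It therefore stays away from the origin and meets every ray of the quadrant. Varying $\gamma\in[0,\gamma_0]$ covers all sufficiently small pairs.

**Values on the axes.** At $\rho=0$ we have $\mathscr R(h)=\gamma=K_w\mathscr R_{\ell_\delta}(h)$. At $\rho=1$ we have $k=T=1-\omega$, $\lambda=2/(1+\omega)$ and $\pi=\omega/k^2$. Hence
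$$
\|u\|^2=\gamma(1+\omega),\qquad\|v\|^2=\frac{4\gamma\omega}{1+\omega},\qquad\mathscr R(h)=\frac{(1-\omega)^2}{4\omega}\mathscr M.\tag{10}
$$
Since $\Gamma_w$ is positively homogeneous, part 3 follows.

**The non-convex examples.** Let $u=2B\,1_{I_1}$, $v=\min\{\delta,B\}\,1_{I_2}$ and $\mathscr H=\{\mu+u,\mu+v\}$. Choose the lengths so that $\|u\|^2=K_w(\eta+M/2)$ and $\|v\|^2=M$.

Then $\mathbb E\phi_X(u)=\eta+M/2$ and $\mathbb E\phi_X(v)=M/2$. Since $K_w>2$, the hypothesis $\mu+v$ minimizes both risks. So $h=\mu+u$ has the required values and gives equality in (3). $\blacksquare$

### B.2 Proof of Theorem 4

Symmetry and $|Y|\le B$ imply $|Z|\le B-|\mu(x)|$. Hence, for admissible $t$,
$$
|Z|\le\min\{B,\ 2B-|t|\}.\tag{11}
$$
As $\phi_x$ is even, it suffices to consider $t\ge0$ satisfying (11).

We have $f(t,0)=\min\{t,\delta\}$, and $f(t,z)\ge\frac12\min\{t,\delta\}$ for $z\le\delta$. Also $\mathbb P(Z=0\mid x)+\frac12\mathbb P(0<|Z|\le\delta\mid x)\ge p$. Therefore
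$$
\phi_x'(t)\ge p\min\{t,\delta\}.\tag{12}
$$

**The slope.** We show that $\phi_x'(t)\ge\omega_*t$.

- For $t\le B-\delta$, this follows from (12).
- For $t\ge B$, (11) gives $f(t,|Z|)\ge\min\{\delta,\ t-B+\delta/2\}\ge\delta t/(2B)$.
- On $[B-\delta,B]$, the positive part in (9) is inactive, so $\phi_x'$ is concave. The inequality holds at both endpoints, hence throughout.

So the loss has the constant profile $\omega_*$. This proves (6), and (1) with the constant $2/\omega_*$.

**The second constant.** Let $K=B^2\max\{1/p,2\}/(\delta(B-\delta))$. For $t\le B$, (12) gives
$$
\phi_x(t)\ge p\,\psi(t)\ge p\,t^2\psi(B)/B^2\ge t^2/K .
$$
For $B\le t\le2B$, use $\psi(t+Z)\ge\delta(t+Z)-\delta^2/2$ and $\psi(Z)+\delta^2/2\le\delta\max\{|Z|,\delta\}$. Together with (11), these give
$$
\phi_x(t)\ge\delta\big(t-p\delta-(1-p)\max\{2B-t,\delta\}\big).
$$
The right side is concave in $t$. It equals $p\delta(B-\delta)\ge B^2/K$ at $t=B$, and $\delta(2B-\delta)\ge4B^2/K$ at $t=2B$. So it is at least $t^2/K$ on $[B,2B]$. Integrating over $x$ proves (1) with the constant $K$.

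**Sharpness.** Consider two conditional laws, each with an admissible point $t_1$.

- Let $\mu=0$, and let $Z$ be symmetric with $Z=0$ with probability $p$ and $|Z|=B$ otherwise. Let $t_1=B-\delta$. Then $\phi_x'(t)=p\min\{t,\delta\}$ on $[0,t_1]$.
- Let $\mu=-B$, $Z=0$ and $t_1=2B$. Then $\phi_x'(t)=\min\{t,\delta\}$.

The ratio $t_1^2/\phi_x(t_1)$ is at least $(B-\delta)/(p\delta)$ for the first law and $2B/\delta$ for the second. With constant hypotheses, this completes part 1.

One of the two laws has $\phi_x'(t_1)=\omega_*t_1$. Place it on an interval of length $\gamma/t_1^2$, for a small $\gamma>0$, and set $u=t_1$ there. Take $\mu=Z=0$ elsewhere. Set $u=\delta/2$ on a second interval of length $4\gamma\omega_*/\delta^2$, and $u=0$ on the rest.

Let $v=\frac{2}{1+\omega_*}\phi_x'(u)$, which is admissible. Then
$$
\mathbb E[\phi_X'(u)u]=\mathbb E[\phi_X'(u)v]=2\gamma\omega_* .
$$
So on the segment from $h=\mu+u$ to $\mu+v$, the first endpoint minimizes the Huber risk and the second minimizes the squared risk. The identities (10) hold with $\omega=\omega_*$, which completes part 2. $\blacksquare$

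### B.3 Proof of Corollary 5

The quantity $(\phi_x'(t)-b(x))/t$ is the conditional mean of $(\psi'(Z+t)-\psi'(Z))/t$, which lies in $[0,1]$. This quotient is at least $\min\{1,\delta/|t|\}$ when $|Z|\le\delta$ and $tZ\le0$. It equals one when $|Z|\le\delta-2B$. Since $|t|\le2B$, Theorem 2 applies with either choice of $\omega_0$. $\blacksquare$

### B.4 Proof of Theorem 6

Let $W$ have density $(1-|y|)_+$. The derivative of $|\cdot|^p$ is absolutely continuous on bounded intervals. For $t>0$, Taylor's formula and Jensen's inequality give
$$
\frac{|z+t|^p+|z-t|^p}{2}-|z|^p=\frac{p(p-1)}2t^2\,\mathbb E|z+tW|^{p-2}\ge\frac{p(p-1)}2t^2\big(\mathbb E|z+tW|\big)^{p-2}.
$$
By (11), the pair $(|Z|,|t|)$ lies in the polygon with vertices $(0,0)$, $(0,2B)$, $(B,B)$ and $(B,0)$. The convex function $(z,t)\mapsto\mathbb E|z+tW|$ takes the values $0$, $2B/3$, $B$ and $B$ at these vertices, so it is at most $B$ on the polygon.

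By symmetry of the noise, $\phi_x(t)\ge\frac{p(p-1)}2B^{p-2}t^2$. Integration gives the bound.

Now take $Y$ uniform on $\{-B,B\}$, with constant hypotheses. For $p>1$, the ratio $\phi_x(t)/t^2$ tends to $\frac{p(p-1)}2B^{p-2}$ as $t\to0$, so the constant is optimal. For $p=1$, $\phi_x$ vanishes on $[-B,B]$, so no constant works. $\blacksquare$

## Appendix C. Proofs of the generalization bounds

### C.1 Proof of Theorem 7

We use the offset method of Liang, Rakhlin and Sridharan (2015), with the following contraction inequality (Meir and Zhang, 2003). Let $\xi_i$ be independent uniform signs, and suppose that $|g_i(f)-g_i(f')|\le|\tilde g_i(f)-\tilde g_i(f')|$ for all $i,f,f'$. Then, for any function $C$,
$$
\mathbb E\sup_f\Big[C(f)+\sum_i\xi_ig_i(f)\Big]\le\mathbb E\sup_f\Big[C(f)+\sum_i\xi_i\tilde g_i(f)\Big].
$$

When $|Z|\le r$ and $|t|\le2B$, we have $\psi(t+Z)=(t+Z)^2/2$. So each $\phi_x$ is $q$-strongly convex on $[-2B,2B]$. If $h^*$ minimizes the Huber risk over $\mathscr H$, it follows that
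$$
\mathscr R_{\ell_\delta}(h)\ge\tfrac q2\|h-h^*\|^2\qquad\text{for all }h\in\mathscr H .
$$

For $f\in\mathscr H-h^*$, let
$$
\ell_f(x,y)=\psi(h^*(x)+f(x)-y)-\psi(h^*(x)-y),\qquad G_f=\ell_f-\tfrac q8f^2 .
$$
Write $P$ and $P_m$ for the true and empirical means, and let $\hat f=\hat h-h^*$. Since $P_m\ell_{\hat f}\le0$,
$$
\tfrac12\mathscr R_{\ell_\delta}(\hat h)\le(P-P_m)\ell_{\hat f}-\tfrac q4P\hat f^2=(P-P_m)G_{\hat f}-\tfrac q8(P+P_m)\hat f^2 .
$$
Take the supremum over $f$ and symmetrize with an independent copy of the sample. This gives
$$
\mathbb E\,\mathscr R_{\ell_\delta}(\hat h)\le\frac4m\,\mathbb E\sup_f\sum_i\Big[\xi_iG_f(X_i,Y_i)-\tfrac q8f(X_i)^2\Big].
$$

As a function of $f(X_i)$, the value $G_f(X_i,Y_i)$ is Lipschitz with constant $\Lambda_i=\min\{|Z_i|,r\}+3B$. By contraction, we may replace it by $\Lambda_if(X_i)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the vectors $(f(X_i))_i$. It depends only on the $X_i$ and has trace at most $d$. Over that span, the supremum equals $\frac2q|\Pi(\xi_i\Lambda_i)_i|^2$. Hence
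$$
\mathbb E\,\mathscr R_{\ell_\delta}(\hat h)\le\frac8{qm}\,\mathbb E\sum_i\Pi_{ii}\Lambda_i^2\le\frac{8Vd}{qm}.
$$
By Theorem 3, inequality (6) holds with $\omega=q$. Minkowski's inequality completes the proof. $\blacksquare$

### C.2 Proof of Theorem 8

In the construction below, the inliers carry no information about the best hypothesis. The reduction to testing is Assouad's method (Tsybakov, 2009).

**Lemma 11.** *Let $\mathscr H=\mathscr H_d$, $\beta\in(0,B]$, $q\in(0,1)$, $U>0$ and $\nu=\frac{1-q}{1+q}$. Let $\mathscr Q$ be the set of distributions with $X$ uniform on $[0,1]$ and $|\mu|\equiv\beta$, whose noise at each $x$ is either zero or has law $q\,\mathrm{Dirac}_0+(1-q)N(0,U^2)$. For every algorithm using $m$ examples and every $c\ge0$,*
$$
\sup_{\mathscr D\in\mathscr Q}\big\{\mathbb E\,\mathscr R(\hat h)-c\,\mathscr M\big\}\ge\beta^2\Big[\nu^2\Big(1-\frac\beta U\sqrt{\frac{\nu m}d}\Big)-c(1-\nu^2)\Big].
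$$

*Proof.* Clipping $\hat h$ to $[-\beta,\beta]$ does not increase its error, so assume $|\hat h|\le\beta$.

Draw independent uniform signs $\xi_1,\dots,\xi_d$, and split each bin into $n$ equal cells. Independently, give each cell of bin $j$ one of two types:

- with probability $\frac1{1+q}$, set $\mu=\beta\xi_j$ and use the mixture noise;
- with probability $\frac q{1+q}$, set $\mu=-\beta\xi_j$ and use no noise.

This defines a prior on $\mathscr Q$. Given $\xi$, the value $\mu(x)$ in bin $j$ has mean $\beta\nu\xi_j$ and variance $\beta^2(1-\nu^2)$. The function equal to $\beta\nu\xi_j$ on bin $j$ belongs to $\mathscr H_d$. So the prior mean of $\mathscr M$ is at most $\beta^2(1-\nu^2)$.

Let $X$ be an independent test point, lying in bin $j(X)$. With probability at least $1-(m+1)^2/n$, the test point and the $m$ sample points lie in distinct cells. The error is bounded, so up to a term that vanishes as $n\to\infty$, we may compute it in the model where every point receives an independent type. In that model,
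$$
\mathbb E\big(\hat h(X)-\mu(X)\big)^2=\beta^2(1-\nu^2)+\mathbb E\big(\hat h(X)-\beta\nu\xi_{j(X)}\big)^2 .
$$
Given $\xi$, the examples are then i.i.d., and a label in bin $j$ has law
$$
\frac q{1+q}\big(\mathrm{Dirac}_{\beta}+\mathrm{Dirac}_{-\beta}\big)+\nu\,N(\beta\xi_j,U^2).
$$

Two sample laws that differ only in $\xi_j$ have Kullback–Leibler divergence $2\nu\beta^2m/(dU^2)$. By Pinsker's inequality, their total variation distance is at most $\Delta=\frac\beta U\sqrt{\nu m/d}$.

Condition on $X$, on the other signs and on the algorithm's randomness. For every real $y$,
$$
\tfrac12\big[(y-\beta\nu)^2+(y+\beta\nu)^2\big]\ge\beta^2\nu^2 .
$$
Integrating against the minimum of the two sample laws gives
$$
\mathbb E\big(\hat h(X)-\beta\nu\xi_{j(X)}\big)^2\ge\beta^2\nu^2(1-\Delta).
$$

Finally, $\mathscr R(\hat h)-c\mathscr M=\|\hat h-\mu\|^2-(1+c)\mathscr M$. Averaging over the prior and letting $n\to\infty$ proves the lemma. $\blacksquare$

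For every $U$ we have $\mathscr Q\subseteq\mathscr P(r,q)$. Theorem 8 follows by taking $\beta=B$, letting $U\to\infty$, and using $1-\nu^2=4q/(1+q)^2$. $\blacksquare$

## Appendix D. Proof of Theorem 9

Let $r=\sigma\varepsilon^{-1/\alpha}$ and $q=1-\varepsilon\ge1/2$. By the definition of $\varepsilon$,
$$
r^2\varepsilon\,d/m=4M\varepsilon^2.\tag{13}
$$

**Upper bound.** Markov's inequality gives $\mathscr P_\alpha\subseteq\mathscr P(r,q)$. Also
$$
\mathbb E[\min\{|Z|,r\}^2\mid x]\le\sigma^\alpha r^{2-\alpha}=r^2\varepsilon,
$$
so $\sqrt V\le r\sqrt\varepsilon+3B$. Theorem 7 and (13) give
$$
\sqrt{\mathbb E\,\mathscr R(\hat h)}\le\varepsilon\sqrt M+8\big(2\varepsilon\sqrt M+3B\sqrt{d/m}\big),
$$
which is part 1.

**Lower bound.** Apply Lemma 11 with $\beta=\sqrt M$, $U=r$ and $c=0$. Every distribution in $\mathscr Q$ has $\mathscr M\le\|\mu\|^2=M$. A standard Gaussian has absolute moment of order $\alpha$ at most one, so $\mathbb E[|Z|^\alpha\mid x]\le\varepsilon r^\alpha=\sigma^\alpha$. Thus $\mathscr Q\subseteq\mathscr P_\alpha$.

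We have $\varepsilon/2\le\nu\le\varepsilon$, and (13) gives $\beta^2\nu m/(dU^2)\le1/4$. The lemma therefore yields the lower bound $M\nu^2/2\ge M\varepsilon^2/8$. $\blacksquare$
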